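\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}

\title{A Short Proof of Linear Trace Complexity for Sequence Reconstruction in Immunogenomics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Germline D genes must be inferred from copies whose ends have been trimmed and extended at random. For the TrimSuffixAndExtend model of this process, Mandalapu, Charan, Rameshwar, and Weinberger (2026) proved that a gene of length $n$ has trace complexity $\Theta(n)$, and that their Prefix-Filtered Mode (PFM) decoder attains this order. We prove their theorem, for every alphabet and every error probability in $(0,1)$, using only the union bound and Markov's inequality. The argument extends to their two other models. For the two-sided TrimAndExtend model, PFM run outwards from the middle needs only $O(n)$ traces. The trace complexity is therefore $\Theta(n)$, and the $\Omega(n^2)$ lower bound stated in their work is false. For the SuffixExtend$_t$(TrimSuffix) model, the trace complexity is again $\Theta(n)$, uniformly in $t$, which answers a question they left open.
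\end{abstract}

\section{Introduction}

An antibody gene is assembled from germline segments of three types, V, D, and J. During assembly, the short D segment loses symbols at its ends and acquires random ones. Sequencing an antibody repertoire thus yields many damaged copies, or \emph{traces}, of a segment that is not itself observed.

Bhardwaj, Pevzner, Rashtchian, and Safonova \cite{bhardwaj} modeled this process by a family of random \emph{channels}. The \emph{trace complexity} of a channel is the number of independent traces needed to recover an input of length $n$ with a given error probability. Mandalapu, Charan, Rameshwar, and Weinberger \cite{mcrw} studied this quantity for three of the channels. Their main theorem \cite[Thms.~1 and~3, Cor.~1]{mcrw} says that it is $\Theta(n)$ for TrimSuffixAndExtend, and that a greedy decoder, Prefix-Filtered Mode (PFM), attains this order.

Our purpose is to give a simpler proof of that theorem, based on two observations. First, a symbol that is trimmed from every trace can only be guessed. Second, PFM can fail only if some prefix of the input, with its last symbol changed, begins at least as many traces as the unchanged prefix does. This event compares the counts of two fixed words, so its probability can be bounded without following the decoder at all.

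\subsection{Relevant Literature}

Reconstruction from several noisy copies goes back to Levenshtein \cite{levenshtein} and, for random deletions, to Batu et al.\ \cite{batu}. The channels considered here are from \cite{bhardwaj}, which also gives an efficient maximum-likelihood algorithm for TrimSuffixAndExtend. The abstract of Cavaco's thesis \cite{cavaco} reports bounds of order $n\log n$ for biologically motivated trace models; we have not compared those models with ours in detail.

The closest work is \cite{mcrw}, which contains the only earlier proof of the main theorem that we know. Its lower bound combines a symmetry lemma, Fano's inequality, and a Kullback--Leibler (KL) divergence computation. Its upper bound estimates, from both sides, the probability that a trace passes the prefix filter, and deduces a conditional bias for the next symbol. It then applies Hoeffding's inequality given the number of filtered traces, and averages over that binomial number \cite[Lemmas~3--5]{mcrw}. We replace these steps by an erasure argument and one unconditional expectation. The PFM decoder, and the final union bound summed as a geometric series, are taken from \cite{mcrw}.

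Our tools are standard. Erasure arguments are folklore. Applying Markov's inequality to an exponential is Chernoff's method \cite{chernoff}, and the resulting bound for the difference of two counts is familiar in mode estimation \cite{jain,arnal}. The idea of growing a D gene outwards from a reliable interior part, which we use for two-sided trimming, appears in the IgScout and MINING-D heuristics \cite{igscout,miningd}.

\subsection{Our Contributions}

\begin{itemize}
\item For TrimSuffixAndExtend ($W_1$), we prove the main theorem of \cite{mcrw} directly from the definition of the channel, with no auxiliary lemma. The lower bound holds for every error probability $\delta\in(0,1)$, whereas \cite{mcrw} requires $\delta<1-1/q$ for an alphabet of size $q$.

\item For TrimAndExtend ($W_2$), the same argument gives trace complexity $\Theta(n)$. This disproves the $\Theta(n^2)$ characterization in \cite[Thm.~4, Cor.~2]{mcrw}. We locate the faulty step, and show that $\Theta(n^2)$ is the correct order for the Bit-Wise Mode decoder used there.

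\item For SuffixExtend$_t$(TrimSuffix) ($W_3$), changing one formula gives trace complexity $\Theta(n)$. The bounds stated in \cite{mcrw} are $\Omega(n)$ and $O(n^3)$.
\end{itemize}

Sec.~\ref{sec:prelim} fixes the definitions. Sec.~\ref{sec:w1} contains the entire proof of the main theorem. Secs.~\ref{sec:w2} and~\ref{sec:w3} treat $W_2$ and $W_3$, with proofs in the Appendix.

\section{Channel Models and Preliminaries}
\label{sec:prelim}

Fix an alphabet $\X=\{0,\ldots,q-1\}$ with $q\ge2$. Each channel acts on an input $\bx=x_1\cdots x_n\in\X^n$. A \emph{fresh} symbol is uniform on $\X$ and independent of everything else.

\begin{enumerate}
\item \emph{TrimSuffixAndExtend (Channel $W_1$)}: Draw $R$ uniformly from $\{0,\ldots,n\}$, and overwrite the last $R$ symbols of $\bx$ with fresh ones.

\item \emph{TrimAndExtend (Channel $W_2$)}: Draw $(R_1,R_2)$ uniformly from the $(n+1)(n+2)/2$ pairs of nonnegative integers with sum at most $n$. Overwrite the first $R_1$ and the last $R_2$ symbols with fresh ones.

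\item \emph{SuffixExtend$_t$(TrimSuffix) (Channel $W_3$)}: Draw $R$ and $E$ independently and uniformly from $\{0,\ldots,n\}$ and $\{0,\ldots,t\}$, where $t\ge1$. Delete the last $R$ symbols, and append $E$ fresh ones.
\end{enumerate}

A trace \emph{retains} a position of the input if that position is neither overwritten nor deleted.

\begin{definition}
A decoder $\mathcal A$ maps $N$ independent traces of $\bx$ to an estimate $\widehat\bx\in\X^n$. For $\delta\in(0,1)$, let $T_{\delta,\mathcal A}(n)$ be the least $N$ for which $P(\widehat\bx\ne\bx)\le\delta$ when $\bx$ is uniform on $\X^n$. The trace complexity of the channel is $T_\delta(n):=\min_{\mathcal A}T_{\delta,\mathcal A}(n)$.
\end{definition}

The maximum a posteriori decoder attains the minimum, so this agrees with the definition in \cite{mcrw}. Our upper bounds hold for each input and for arbitrary tie-breaking. Asymptotic notation refers to $n\to\infty$ with $q$ and $\delta$ fixed. For a word $\bw$, we write $C(\bw)$ for the number of traces that begin with $\bw$.

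\section{TrimSuffixAndExtend (Channel $W_1$)}
\label{sec:w1}

We begin with the lower bound, and then show that PFM matches it.

\begin{theorem}\label{thm:w1-lb}
Over channel $W_1$, $T_\delta(n)=\Omega(n)$ for every $\delta\in(0,1)$.
\end{theorem}

\begin{proof}
Fix an integer $k$ with $q^{-k}<1-\delta$, let $n\ge k$, and let $\bx$ be uniform. The probability that some trace retains one of the last $k$ positions is at most $N\,P(R<k)=Nk/(n+1)$. Given that none does, the last $k$ symbols of $\bx$ are uniform and independent of the traces, so any decoder is correct with probability at most $q^{-k}$. An error probability of at most $\delta$ therefore requires
\begin{equation}\label{eq:erasure}
1-\delta\le\frac{Nk}{n+1}+q^{-k},
\end{equation}
that is, $N\ge(1-\delta-q^{-k})(n+1)/k$.
\end{proof}

The PFM decoder \cite[Alg.~2]{mcrw} chooses each symbol by a plurality vote among the traces that begin with the prefix decoded so far. Algorithm~\ref{alg:pfm} states the same rule in terms of the counts $C$.

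\begin{algorithm}[t]
\caption{Prefix-Filtered Mode (PFM) \cite{mcrw}}
\label{alg:pfm}
\begin{algorithmic}[1]
\Require $N$ traces
\Ensure Estimate $\widehat\bx\in\X^n$
\For{$j=1,\ldots,n$}
\State choose $\widehat x_j\in\arg\max_{a\in\X}C(\widehat x_1\cdots\widehat x_{j-1}a)$
\EndFor
\State \Return $\widehat x_1\cdots\widehat x_n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:w1-ub}
Let $\delta\in(0,1)$ and $N\ge6(n+1)\ln(q/\delta)$. Over channel $W_1$, PFM recovers each $\bx\in\X^n$ from $N$ traces with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
If the first error of PFM is to output $a\ne x_j$ at position $j$, then $C(\bw')\ge C(\bw)$, where
\[
\bw=x_1\cdots x_{j-1}x_j,\qquad \bw'=x_1\cdots x_{j-1}a.
\]
Fix $j$ and $a$, and put $m=n-j+1\ge1$. Let $u$ and $v$ be the probabilities that a trace begins with $\bw$ and with $\bw'$, respectively. If $R<m$, the trace begins with $\bw$. Otherwise $R=n-j+d$ for some $1\le d\le j$, and each of the two words has probability $q^{-d}$. Hence
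\begin{equation}\label{eq:uv}
v=\frac1{n+1}\sum_{d=1}^{j}q^{-d}\le\frac1{n+1},
\qquad u=v+\frac m{n+1}.
\end{equation}
By Markov's inequality and the independence of the traces,
\begin{align}
P\big(C(\bw')\ge C(\bw)\big)
&\le\mathbb E\big[(3/2)^{C(\bw')-C(\bw)}\big]\notag\\
&=\Big(1+\frac v2-\frac u3\Big)^N\notag\\
&\le\exp\Big(-\frac{Nm}{6(n+1)}\Big)\le\Big(\frac\delta q\Big)^m,\label{eq:markov}
\end{align}
because \eqref{eq:uv} gives $\frac v2-\frac u3=\frac v6-\frac{m}{3(n+1)}\le-\frac m{6(n+1)}$. Summing over $j$ and $a$, the error probability is at most
\begin{equation}\label{eq:sum}
(q-1)\sum_{m\ge1}(\delta/q)^m\le\delta(q-1)\sum_{m\ge1}q^{-m}=\delta,
\end{equation}
as claimed.
\end{proof}

Since $T_\delta(n)\le T_{\delta,\mathrm{PFM}}(n)$, the main theorem of \cite{mcrw} follows.

\begin{corollary}\label{cor:w1}
Over channel $W_1$, both $T_\delta(n)$ and $T_{\delta,\mathrm{PFM}}(n)$ are $\Theta(n)$ for every $\delta\in(0,1)$.
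\end{corollary}

\begin{remark}
A trace that begins with neither $\bw$ nor $\bw'$ contributes a factor $1$ inside the expectation in \eqref{eq:markov}. This is why we need neither the number of traces that pass the filter nor their conditional distribution.
\end{remark}

\begin{remark}
The logarithmic dependence on $1/\delta$ is necessary. With probability $(n/(n+1))^N\ge e^{-N/n}$, no trace retains position $n$, and any decoder then errs with probability at least $1-1/q$. Thus $T_\delta(n)\ge n\ln\frac{1-1/q}{\delta}$.
\end{remark}

\section{TrimAndExtend (Channel $W_2$)}
\label{sec:w2}

Channel $W_2$ retains the first position with probability only $\Theta(1/n)$, which makes it a poor place to start decoding. The middle position is retained with probability about $1/2$. Algorithm~\ref{alg:mid} therefore starts in the middle and runs PFM once in each direction.

\begin{algorithm}[t]
\caption{Middle-Out PFM}
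\label{alg:mid}
\begin{algorithmic}[1]
\Require $N$ traces in $\X^n$
\Ensure Estimate $\widehat\bx\in\X^n$
\State $\ell\gets\lceil n/2\rceil$
\State Run PFM on the length-$\ell$ suffixes of the traces to estimate the last $\ell$ symbols.
\State Do the same with the reversed traces, and reverse the result, to estimate the first $\ell$ symbols.
\State \Return the two estimates joined, keeping either copy of the middle symbol if $n$ is odd
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:w2}
Let $\delta\in(0,1)$. Over channel $W_2$, we have $T_\delta(n)=\Omega(n)$. If $N\ge18(n+2)\ln(2q/\delta)$, then Middle-Out PFM recovers each $\bx\in\X^n$ with probability at least $1-\delta$.
\end{theorem}

The proof, in Appendix~\ref{app:w2}, follows Sec.~\ref{sec:w1} with different constants.

\begin{corollary}\label{cor:w2}
Over channel $W_2$, $T_\delta(n)=\Theta(n)$ for every $\delta\in(0,1)$. In particular, \cite[Thm.~4 and Cor.~2]{mcrw} do not hold.
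\end{corollary}

\begin{remark}\label{rem:kl}
The proof of \cite[Thm.~4]{mcrw} asserts that the KL divergence between the trace distributions of $0^n$ and $0^{n-1}a$, for $a\ne0$, is $O(1/n^2)$. This is the step that fails: the divergence is at least $1/(18(n+2))$ nats (Appendix~\ref{app:kl}).
\end{remark}

The quadratic order does describe the Bit-Wise Mode (BWM) decoder of \cite{mcrw}. That decoder estimates $x_j$ from the $j$th symbols of the traces alone, by choosing a most frequent one.

\begin{theorem}\label{thm:bwm}
Over each of $W_1$ and $W_2$, $T_{\delta,\mathrm{BWM}}(n)$ is $O(n^2)$ for $\delta\in(0,1)$, and $\Omega(n^2)$ for $\delta\in(0,1-1/q)$.
\end{theorem}

The proof is in Appendix~\ref{app:bwm}. For $W_2$, the upper bound and its summation argument are those of \cite[Thm.~5]{mcrw}. For $W_1$, the same summation removes a factor $\log n$ from \cite[Thm.~2]{mcrw}.

\section{SuffixExtend$_t$(TrimSuffix) (Channel $W_3$)}
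\label{sec:w3}

Traces of $W_3$ vary in length, but Algorithm~\ref{alg:pfm} applies as written, since a trace shorter than $\bw$ is simply not counted in $C(\bw)$.

\begin{theorem}\label{thm:w3}
Theorems~\ref{thm:w1-lb} and~\ref{thm:w1-ub} hold over channel $W_3$, with the same constants for every $t\ge1$. Hence $T_\delta(n)=\Theta(n)$ uniformly in $t$, and PFM attains this order.
\end{theorem}

The proof is in Appendix~\ref{app:w3}. The decoder proposed for this channel in \cite{mcrw}, TrimAndFindMode, returns a word $\bz\in\X^n$ that maximizes $C(\bz)$. For fixed $t$, it too is order-optimal, which improves the $O(n^3)$ bound of \cite[Thm.~6]{mcrw}.

\begin{theorem}\label{thm:mode}
Let $\delta\in(0,1)$ and $N\ge2(t+1)(n+1)\ln(q^t/\delta)$. Over channel $W_3$, TrimAndFindMode recovers each $\bx\in\X^n$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:mode}.

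All three channels thus have linear trace complexity. We have not determined the best constants, nor treated the models of \cite{bhardwaj} with mutations or with an unknown shift between the input and the trace.

\begin{thebibliography}{10}

\bibitem{bhardwaj}
V.~Bhardwaj, P.~A. Pevzner, C.~Rashtchian, and Y.~Safonova, ``Trace reconstruction problems in computational biology,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~6, 2021, arXiv:2010.06083.

\bibitem{mcrw}
J.~Mandalapu, D.~Charan, V.~A. Rameshwar, and N.~Weinberger, ``Fundamental limits of sequence reconstruction problems in immunogenomics,'' arXiv:2609.31501, Sep. 2026.

\bibitem{levenshtein}
V.~I. Levenshtein, ``Efficient reconstruction of sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~1, pp.~2--22, 2001.

\bibitem{batu}
T.~Batu, S.~Kannan, S.~Khanna, and A.~McGregor, ``Reconstructing strings from random traces,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2004, pp.~910--918.

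\bibitem{cavaco}
G.~F.~R. Cavaco, ``Learning genes from mutated copies: Algorithms and complexity,'' Master's thesis, NOVA University Lisbon, 2024. \url{http://hdl.handle.net/10362/182679}

\bibitem{chernoff}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4, pp.~493--507, 1952.

\bibitem{jain}
S.~A. Jain, S.~Goenka, D.~Bapna, N.~Karamchandani, and J.~Nair, ``Sequential community mode estimation,'' arXiv:2111.08535, 2021.

\bibitem{arnal}
C.~Arnal, V.~Cabannes, and V.~Perchet, ``Mode estimation with partial feedback,'' arXiv:2402.13079, 2024.

\bibitem{igscout}
Y.~Safonova and P.~A. Pevzner, ``De novo inference of diversity genes and analysis of non-canonical V(DD)J recombination in immunoglobulins,'' \emph{Front. Immunol.}, vol.~10, 2019, arXiv:1901.02483.

\bibitem{miningd}
V.~Bhardwaj, M.~Franceschetti, R.~Rao, P.~A. Pevzner, and Y.~Safonova, ``Automated analysis of immunosequencing datasets reveals novel immunoglobulin D genes across diverse species,'' \emph{PLoS Comput. Biol.}, vol.~16, no.~4, 2020.

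\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:w2}}
\label{app:w2}

Each value of $R_2$ occurs in at most $n+1$ pairs, and so has probability at most $2/(n+2)$. The proof of Theorem~\ref{thm:w1-lb} therefore gives \eqref{eq:erasure} with $2Nk/(n+2)$ in place of $Nk/(n+1)$. This proves the lower bound.

For the upper bound, reversed traces of $\bx$ are distributed as traces of the reversal of $\bx$. It is thus enough to show that the run of PFM on positions $c,\ldots,n$, where $c=n-\ell+1\ge(n+1)/2$, fails with probability at most $\delta/2$.

Fix $j\ge c$ and $a\ne x_j$. Put $m=n-j+1$ and $h=j-c+1$, so that $h+m=\ell+1\ge(n+2)/2$. Let $u$ and $v$ be the probabilities that the window of positions $c,\ldots,j$ of a trace reads $x_c\cdots x_{j-1}x_j$ and $x_c\cdots x_{j-1}a$, respectively.

If position $j$ is overwritten, the two words are equally likely. If it is retained, the second word is impossible. If $R_1<c$ and $R_2<m$, the whole window is retained and the first word is certain. All $cm$ such pairs have sum at most $n$, so
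\begin{equation}\label{eq:w2-gap}
u-v\ge\frac{2cm}{(n+1)(n+2)}\ge\frac m{n+2}.
\end{equation}
For the second word to appear, either all $h$ symbols of the window must be fresh, or $R_2=n-j+d$ with $1\le d<h$, in which case the last $d$ are fresh. Since $q^{-h}\le\frac1{h+1}\le\frac m{h+m}\le\frac{2m}{n+2}$, we get
\begin{equation}\label{eq:w2-v}
v\le q^{-h}+\frac2{n+2}\sum_{d\ge1}q^{-d}\le\frac{4m}{n+2}.
\end{equation}

Now argue as in \eqref{eq:markov}, with base $9/8$ in place of $3/2$. The probability that the second word appears at least as often as the first is at most
\begin{align*}
\Big(1+\frac v8-\frac u9\Big)^N
&=\Big(1+\frac v{72}-\frac{u-v}9\Big)^N\\
&\le\exp\Big(-\frac{Nm}{18(n+2)}\Big)\le\Big(\frac\delta{2q}\Big)^m.
\end{align*}
As in \eqref{eq:sum}, the sum over $j$ and $a$ is at most $\delta/2$. \qed

\section{Proof of the Bound in Remark~\ref{rem:kl}}
\label{app:kl}

Take $j=n$ in Appendix~\ref{app:w2}, and note that $u$ and $v$ depend on neither the input nor the choice of wrong symbol. The event that a trace ends in $\ell$ zeros thus has probability $u$ under $0^n$ and $v$ under $0^{n-1}a$. Passing to the indicator of this event cannot increase the KL divergence. Also, $D(P\|Q)\ge\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ in nats, as follows from $-\ln s\ge1-s$ with $s=\sqrt{Q(y)/P(y)}$. By \eqref{eq:w2-gap} and \eqref{eq:w2-v}, $u+v\le9(u-v)$. Hence the divergence is at least
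\[
(\sqrt u-\sqrt v)^2\ge\frac{(u-v)^2}{2(u+v)}\ge\frac{u-v}{18}\ge\frac1{18(n+2)},
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:bwm}}
\label{app:bwm}

Here and in Appendix~\ref{app:mode}, we use the standard optimized form of \eqref{eq:markov}; see \cite{jain,arnal}.

\begin{lemma}\label{lem:count}
Let $A$ and $B$ be disjoint sets of outputs with probabilities $u>v$, and let $C_A$ and $C_B$ count the traces that fall in them. Then
\[
P(C_B\ge C_A)\le\exp\Big(-\frac{N(u-v)^2}{2(u+v)}\Big).
\]
\end{lemma}

\begin{proof}
For $s\ge1$, the probability is at most $\mathbb E[s^{C_B-C_A}]=(1-u-v+u/s+vs)^N$. Taking $s=\sqrt{u/v}$, or $s\to\infty$ if $v=0$, gives $(1-(\sqrt u-\sqrt v)^2)^N$. Finally, use $(\sqrt u+\sqrt v)^2\le2(u+v)$.
\end{proof}

Position $j$ is retained with probability $p_j=\frac{n+1-j}{n+1}$ under $W_1$, and $p_j=\frac{2j(n+1-j)}{(n+1)(n+2)}$ under $W_2$. In both cases, $p_j\ge\min(j,n+1-j)/(n+2)$. At position $j$, the probability of $x_j$ exceeds that of each other symbol by $p_j$. By Lemma~\ref{lem:count} with $u+v\le1$, BWM errs with probability at most
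\[
2(q-1)\sum_{m\ge1}\exp\Big(-\frac{Nm^2}{2(n+2)^2}\Big).
\]
Since $m^2\ge m$, the calculation in \eqref{eq:sum} bounds this by $\delta$ once $N\ge2(n+2)^2\ln(2q/\delta)$.

For the lower bound, let $U$ be the uniform distribution on $\X^N$. Let $L_a$ be the density, with respect to $U$, of the last symbols of the $N$ traces when $x_n=a$. It is a product of $N$ factors of the form $1-p_n+qp_n\mathbf 1\{y=a\}$. Under $U$ these are independent, with mean $1$ and variance $(q-1)p_n^2$. By the Cauchy--Schwarz inequality,
\[
\mathbb E_U|L_a-1|\le\eta:=\big(e^{(q-1)Np_n^2}-1\big)^{1/2}.
\]
BWM determines $\widehat x_n$ from these symbols alone, so
\[
P(\widehat x_n=a\mid x_n=a)\le U(\widehat x_n=a)+\eta.
\]
Averaging over $a$, an error probability of at most $\delta$ requires $1-\delta\le1/q+\eta$. For $\delta<1-1/q$, this forces $Np_n^2=\Omega(1)$. Since $p_n\le2/(n+2)$, we obtain $N=\Omega(n^2)$. \qed

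\section{Proof of Theorem~\ref{thm:w3}}
\label{app:w3}

The proof of Theorem~\ref{thm:w1-lb} applies word for word. In the proof of Theorem~\ref{thm:w1-ub}, a trace with $R<m$ still begins with $\bw$. A trace with $R=n-j+d$, where $1\le d\le j$, now begins with each of $\bw$ and $\bw'$ with probability $P(E\ge d)\,q^{-d}\le q^{-d}$. So we again have $v\le1/(n+1)$ and $u=v+m/(n+1)$, which is all that \eqref{eq:markov} and \eqref{eq:sum} use. \qed

\section{Proof of Theorem~\ref{thm:mode}}
\label{app:mode}

A trace of length at least $n$ has $R\le E\le t$. It therefore begins with $\bx$, or with one of the fewer than $q^t$ words $\bz\ne\bx$ that differ from $\bx$ only in the last $\min(t,n)$ positions. There is at least one such $\bz$, so the decoder is correct if $C(\bx)>C(\bz)$ for all of them.

Fix such a $\bz$, and let $u$ and $v$ be the probabilities that a trace begins with $\bx$ and with $\bz$. Given $(R,E)$, the first event is at least as likely as the second, and it is certain if $R=0$. Hence $u-v\ge1/(n+1)$, while $u+v\le P(R\le t)\le(t+1)/(n+1)$. By Lemma~\ref{lem:count} and the union bound, the error probability is at most
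\[
q^t\exp\Big(-\frac N{2(t+1)(n+1)}\Big)\le\delta,
\]
as claimed. \qed

\end{document}
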